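# The Price of Learned Normalization: Sharp Task Complexity of Adaptive Mean Estimation In Context

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eppert et al. (2026) proved that a small gated attention network, pretrained by stagewise gradient flow on about $n^{1+\epsilon}$ tasks of length $n$, learns an adaptive location estimator. It is efficient on Gaussian data and has risk $O(n^{-2+\epsilon})$ on uniform data. Their theorem gives the same rates for a softmax gate and a gated linear unit (GLU), and assumes a small prior variance. We determine how far it can be improved for the GLU. With $m$ tasks, polynomially many in $n$, the trained GLU beats the sample mean by a factor of at most $O(m)$. The stated rates are therefore attainable if and only if $m=\Omega(n^{1-\epsilon})$, however the two stages are stopped. Below this threshold, we give a training schedule under which $mn$ times the risk converges to an explicit multiple of a $\chi_1^2$ variable. The cause is an accidental correlation between the training locations and the errors of the untrained experts, which the gates fit and then retain. Softmax gating avoids the loss, and so does a GLU trained on reflected copies of its tasks. Our analysis holds for every fixed prior variance and gate initialization, so the variance restriction, previously thought unavoidable, can be dropped.

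## 1 Introduction

In-context learning replaces the design of a statistical procedure by pretraining on simulated datasets (Brown et al., 2020; Garg et al., 2022). Tabular foundation models show how well this can work (Hollmann et al., 2025). One proposed explanation is adaptivity: the network recognizes the kind of data in its context and applies a procedure suited to it.

Eppert et al. (2026) showed how gradient flow can produce this behavior. Their network combines two attention experts, each of which can move between the sample mean and the mid-range. A first training stage fits the gates, and a second fits the experts. With about $n^{1+\epsilon}$ tasks, the network learns to average Gaussian contexts and to use the extremes of uniform ones.

That theorem has no accompanying lower bound on the number of tasks. It also requires a small prior variance for the location. Its authors suggest that a large variance can collapse the GLU onto one expert, and they ask for an architecture without this restriction.

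In this paper, *we determine which of these requirements are real*. The two GLU weights need not sum to one. In the first stage, their sum acts as a free regression coefficient on the location. It is fitted from $m$ tasks while the experts still have errors of order $n^{-1/2}$, so it acquires an error of order $(mn)^{-1/2}$. This is negligible during the first stage. It becomes the dominant error once the experts improve, and by then the gates are frozen.

Two difficulties stand between this explanation and a proof. For $m\ll n$, sampling noise in the gradient exceeds the signal that selects an expert, so the empirical gradient is not a small perturbation of the population gradient. Also, fully saturated gates are exactly normalized, so we must show that longer training does not remove the error.

Our contributions are as follows.

- **Lower bound.** The trained GLU has risk $\Omega(1/(mn))$ on the non-Gaussian family. This holds with high probability for gates of moderate norm. For uniform data it holds with constant probability at all stopping times simultaneously (Theorem 3.1).
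- **Matching upper bound.** The bound is attained, with an exact limit law (Theorem 3.2).
- **Global dynamics.** The GLU selects the correct experts for every prior variance and from every gate initialization (Lemma 3.5).
- **Transfer and repair.** The error persists on longer contexts, and a simple data augmentation removes it (Corollaries 3.3 and 3.4).

**Notation.** Norms of vectors are Euclidean. The symbol $\widetilde O$ hides a deterministic factor $n^{o(1)}$. Positive constants $c,C$ do not depend on $m$ or $n$ and may change between lines. An event is *negligible* if its probability is $O(n^{-k})$ for every $k$.

## 2 Problem and architectures

The model and training protocol are those of Eppert et al. (2026).

**Definition 2.1 (Tasks).** A task has a location $\mu\sim\mathcal N(0,\sigma_\mu^2)$ and an independent hidden label $\tau$, uniform on $\{\mathrm G,\mathrm A\}$. Its context $\mathbf X$ consists of $X_i=\mu+\xi_i$, $i\le n$, with $\xi_i$ i.i.d. from $Q_\tau$. Here $Q_{\mathrm G}=\mathcal N(0,1)$, and the alternative $Q_{\mathrm A}$ is one of
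$$Q_{\mathrm U}=\mathrm{Unif}[-\sqrt3,\sqrt3],\qquad Q_{\mathrm M}=\tfrac12\sum_\pm\mathcal N\big(\pm\sqrt{1-\sigma_n^2},\,\sigma_n^2\big)\quad(\sigma_n\to0).$$

**Risk.** Let $R_{j,n}(\widehat\mu;\mu)$ be the mean squared error on a fresh context of length $n$ from family $j$ at location $\mu$. Let $R_{j,n}$ be its average over the prior. The sample mean has risk $1/n$ in every family.

### 2.1 Architecture

Define an attention head and an expert by
$$h(\mathbf x,a)=\frac{\sum_ix_ie^{ax_i}}{\sum_ie^{ax_i}},\qquad g_\lambda=\frac{h(\cdot,\lambda)+h(\cdot,-\lambda)}2.$$
Fix $d\ge3$ queries $\omega_1,\dots,\omega_d$. The feature $z(\mathbf x)$ is the vector $(h(\mathbf x,\omega_i))_{i\le d}$, centered and scaled to unit norm. With $g_k=g_{\lambda_k}$, the network outputs
$$\widehat\mu=w_1g_1+w_2g_2.$$
The GLU uses $w_k=\sigma(\langle\theta_k,z\rangle)$, where $\sigma$ is the logistic function. The softmax mixture of experts (MoE) uses $w_k\propto e^{\langle\theta_k,z\rangle}$ with $w_1+w_2=1$.

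Write $u_k=g_k-\mu$ for the expert errors, $u=w_1u_1+w_2u_2$ for their weighted sum, and $\nu=w_1+w_2-1$ for the *normalization error*. These quantities and $z$ depend on the context only through $\xi$. The residual $r=\widehat\mu-\mu$ and the risk therefore satisfy
$$r=\mu\nu+u,\qquad R_{j,n}=\sigma_\mu^2\,\mathbb E_j[\nu^2]+\mathbb E_j[u^2].\tag{1}$$
The first term of the risk does not depend on $\lambda$.

### 2.2 Training protocol

**Definition 2.2 (Stagewise gradient flow).** Given $m$ independent tasks, let $\hat{\mathcal L}=\frac1{2m}\sum_br_b^2$. Run $\dot\theta=-\nabla_\theta\hat{\mathcal L}$ with $\lambda$ fixed until time $t_\theta$. Then run $\dot\lambda=-\nabla_\lambda\hat{\mathcal L}$ with $\theta$ fixed until time $t_\lambda$.

The $\omega_i$ are independent standard normal, and the $\lambda_k(0)$ are independent and uniform on $[-1,1]$. We condition on these values, and our results hold for almost all of them. By evenness and relabeling, assume $0<\lambda_1(0)<\lambda_2(0)$.

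Throughout, fix $\epsilon,\eta\in(0,1)$ and $\delta\in(0,1/2)$, and assume $n^\delta\le m\le n^{1/\delta}$. The prior variance $\sigma_\mu^2>0$ and the initial gates $\theta(0)$ are **arbitrary**, but fixed. Constants may depend on all these choices, and $n$ is sufficiently large. Unless stated otherwise, the gate is the GLU.

## 3 Main results

**Theorem 3.1 (Lower bound; proof in Appendix B.1).** Let $m\le n^{1-\delta}$, and consider the following property of the trained network:
$$R_{\mathrm G,n}\le\frac2n\quad\Longrightarrow\quad R_{\mathrm A,n}\ge\frac c{mn}.\tag{2}$$

(a) For either alternative, there is $c>0$ such that, with probability at least $1-\eta$, (2) holds for all $t_\theta\le t_\lambda$ with $\|\theta(t_\theta)\|\le m^{1/4}$.

(b) For the uniform alternative, there are $c,c_0>0$ such that, with probability at least $c_0$, (2) holds for all $0\le t_\theta\le t_\lambda<\infty$.

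Both parts allow stopping times chosen with knowledge of the test risk. The gates of Eppert et al. have norm $O(\log n)$, well inside the range of part (a).

Let $\Sigma^{(j)}$ be the asymptotic covariance of $\sqrt n\,(u_1,u_2)$ under family $j$ at $\lambda(0)$. Set
$$\rho=(mn)^{-1/2}+n^{-1},\qquad T=n^{1-\delta/4}/\rho,\qquad\Lambda=\min\{n^{1-\epsilon},m^{3/2}\}.$$

**Theorem 3.2 (Matching upper bound; proof in Appendix B.2).** Take the uniform alternative and $t_\theta=T$, and stop the second stage when $\lambda_2=\Lambda$. With probability at least $1-\eta$, this happens in finite time and
$$R_{\mathrm G,n}=\frac{1+o(1)}n,\qquad R_{\mathrm U,n}=O\Big(\frac1{mn}+n^{-2+\epsilon}\Big).$$
If $m=o(n^{1-\epsilon})$, then $mn\,R_{\mathrm U,n}$ converges in distribution to $2\Sigma^{(\mathrm U)}_{22}\chi_1^2$.

Thus, in our range of $m$, the Gaussian and uniform rates of Eppert et al. (2026, Theorem 3.1) can be guaranteed for every $\eta$ exactly when $m=\Omega(n^{1-\epsilon})$. The limit law does not involve $\sigma_\mu^2$, so a small prior variance does not help. For the mixture, Theorem 3.1(a) shows that gates of moderate norm need $m=\Omega(\sigma_n^{-2})$ tasks to reach the rate $\sigma_n^2/n$ in their range $\sigma_n^2\ge n^{-1+\epsilon}$.

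**Corollary 3.3 (Length generalization and other optimizers; proof in Appendix B.1).** Let $m\le n^{1-\delta}$. With probability at least $1-\eta$, the following holds. Suppose $\|\theta\|\le m^{1/4}$, and either $\theta=\theta(t)$ for a first-stage time $t\ge Cn$, or $\theta$ minimizes the first-stage loss over this ball up to $o(1/(mn))$. Then for both families and all $\lambda$, $\mu$ and $n'\ge n$,
$$R_{j,n'}\ge\frac c{mn},\qquad\max_\pm R_{j,n'}(\widehat\mu;\pm\mu)\ge\frac{c\mu^2}{mn}.$$

**Corollary 3.4 (Removing the error; proof in Appendix B.3).** Take the uniform alternative. Either use the softmax MoE, or train the GLU on the tasks $(\mathbf X_b,\mu_b)$ together with their reflections $(\mathbf X_b-2\mu_b\mathbf 1,-\mu_b)$. Stop at $t_\theta=T$ and $\lambda_2=n^{1-\epsilon}$. With probability at least $1-\eta$, $R_{\mathrm G,n}=(1+o(1))/n$ and $R_{\mathrm U,n}=O(n^{-2+\epsilon})$.

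*Table 1: Tasks needed for Gaussian efficiency and uniform risk $O(n^{-2+\epsilon})$.*

| Gate | Eppert et al. (small $\sigma_\mu^2$) | This paper (any $\sigma_\mu^2$) |
|---|---|---|
| GLU | about $n^{1+\epsilon}$ suffice | $\Theta(n^{1-\epsilon})$, necessary and sufficient |
| GLU with reflection | not studied | $n^\delta$ suffice |
| Softmax MoE | about $n^{1+\epsilon}$ suffice | $n^\delta$ suffice |

### 3.1 Pretraining dynamics

Let $\bar z_j$ be the feature computed from the population moments of $Q_j$, and let $\Delta=z-\bar z_j$. A bar denotes evaluation at $\bar z_j$. Expert 1 is the better one for family $\mathrm G$, and expert 2 for family $\mathrm A$. Within a family, we index the better expert by $*$ and the other by $\circ$.

Write $\hat{\mathbb E}_j[W]=\frac1m\sum_{b:\tau_b=j}W_b$ and $\hat{\mathbb E}=\sum_j\hat{\mathbb E}_j$. Define
$$q_j=\bar w_{\circ j}+1-\bar w_{*j},\qquad\nu_j^\star=-\frac{\hat{\mathbb E}_j[\mu u_*]}{\hat{\mathbb E}_j[\mu^2]},\qquad p(t)=\frac n{n+t}.$$
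Here $q_j$ is the gate error. The number $-\nu_j^\star$ is the least-squares slope of the initial expert error on the location. It is typically of order $(mn)^{-1/2}$.

### 3.2 Stage 1: gating dynamics

**Lemma 3.5 (Gating dynamics; proof in Appendix C).** With probability at least $1-\eta$, for both families and all $t\le T$,
$$q_j\asymp p(t),\qquad\|\theta\|\le C\big(1+\log(1+t/n)\big),$$
$$|\bar\nu_j-\nu_j^\star|\le Ce^{-c\min\{t,n\}}+Cp(t)\rho+\widetilde O(1/n).$$

*Proof sketch.* The GLU is exactly normalized when $\theta_1+\theta_2=0$. The force that normalization exerts on expert selection is bounded, up to small errors, by the rate at which $\|\theta_1+\theta_2\|^2$ decreases. Its total effect is therefore bounded for any prior variance. A direct argument shows that selection succeeds under every such perturbation.

Two further lemmas control the gates after time $T$.

**Lemma 3.6 (Loss barrier; proof in Appendix D).** Let $m\le n^{1-\delta}$. On the event of Lemma 3.5, every $\theta$ with $\|\theta\|\le m^{1/4}$ and $\hat{\mathcal L}(\theta)\le\hat{\mathcal L}(\theta(T))+o(\rho^2)$ satisfies $\bar\nu_j=\nu_j^\star+o(\rho)$ and $q_j=o(1/m)$.

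**Lemma 3.7 (Confinement; proof in Appendix E).** Take the uniform alternative and $m\le n^{1-\delta}$. With probability bounded away from zero, the bounds of Lemma 3.5 hold, $\nu_{\mathrm U}^\star\le-\rho$, and $\mathbb E_{\mathrm U}[\nu]\le-\rho$ at every first-stage time $t\ge T$.

### 3.3 Stage 2: expert dynamics

**Lemma 3.8 (Expert dynamics; proof in Appendix F).** Fix $B>0$. The following hold outside an event of probability $o(1)$.

(a) If the frozen gates satisfy $\|\theta\|\le B$, then at every second-stage time, $R_{\mathrm G,n}\le2/n$ implies $R_{\mathrm A,n}\ge c/n$.

(b) Take the uniform alternative and $t_\theta=T$. On the event of Lemma 3.5, $\lambda_2$ reaches $\Lambda$, and $\lambda_1=o(1)$ at that time.

## 4 Related work

**Training dynamics of attention.** The closest work is Eppert et al. (2026). We use their model and the single-task estimates listed in Appendix A. They also identified the separation between fast normalization and slow selection, which they analyze with Tikhonov's theorem. Le et al. (2026) study attention dynamics for threshold estimation. Wu et al. (2024) bound the number of pretraining tasks for linear regression with linear attention.

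**Gating and equivariance.** Nguyen et al. (2024) find sigmoid gates more sample-efficient than softmax gates for estimating experts by least squares. The ordering is reversed here, because normalization enforces translation equivariance. Elesedy and Zaidi (2021) quantify the benefit of equivariance for linear models. The variance of a least-squares slope is classical, and our reflection is a form of antithetic sampling (Hammersley and Morton, 1956).

**Adaptive estimation.** Hand-designed location estimators adapt to Gaussian and uniform noise without any pretraining (Kao et al., 2024; Compton and Valiant, 2025; Wang and Gao, 2026). A lower bound on the number of tasks must therefore concern a particular training procedure, as ours does.

## 5 Discussion

Our results cover two-stage training, and we make no claim about joint training. For the mixture we prove only the lower bound. We also leave open the case of subpolynomial $m$, and prior variances that grow with $n$. The probability in Theorem 3.1(b) is a positive constant, and we do not know whether it can be taken close to one.

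## 6 Conclusion

Under stagewise training, a GLU needs as many tasks as the factor by which it is to beat the sample mean on uniform data. The task requirement of Eppert et al. can thus be lowered from $n^{1+\epsilon}$ to $n^{1-\epsilon}$ and no further. Their restrictions on the prior variance and the gate initialization can be removed.

## A Outline and preliminary estimates

**Proof map.** Appendix B derives the main results from Lemmas 3.5–3.8, which are proved in Appendices C–F. We repeatedly use
$$n^{-1}\le\rho\le2n^{-1/2-\delta/2},\qquad p(T)\asymp n^{\delta/4}\rho=O(n^{-1/2-\delta/4}).$$

### A.1 A single task

Let $K_j$ be the cumulant-generating function of $Q_j$. The head $h(\cdot,a)$ has influence function $\phi_a(x)=e^{ax-K_j(a)}(x-K_j'(a))$. Put $\psi_a=(\phi_a+\phi_{-a})/2$ and $\Sigma^{(j)}(a,b)=\mathbb E_j[\psi_a(\xi)\psi_b(\xi)]$. Write $u_\lambda=g_\lambda-\mu$ and $u_\lambda'=\partial_\lambda g_\lambda$.

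We use the following results of Eppert et al. (2026), with their numbering. Moment bounds hold for each fixed $\ell\ge2$.

- **(S1; Lemma F.5.)** The centered population feature vectors have norms bounded below, and $Z=\langle\bar z_{\mathrm G},\bar z_{\mathrm A}\rangle\in(0,1-c]$.
- **(S2; Lemmas B.2–B.4 and Appendix E.)** In each family, $\Sigma^{(j)}_{**}+c\le\Sigma^{(j)}_{*\circ}\le\Sigma^{(j)}_{\circ\circ}-c$. Also, $\Sigma^{(\mathrm G)}(a,b)=\cosh(ab)+ab\sinh(ab)$.
- **(S3; Lemma F.1.)** Uniformly for $|\lambda|\le2$, $\|u'_\lambda\|_{L^\ell}=O(n^{-1/2})$ in each family, and $\mathbb E_{\mathrm G}[u_\lambda u_\lambda']=\frac1{2n}\frac d{d\lambda}\Sigma^{(\mathrm G)}(\lambda,\lambda)+O(n^{-2})$.
- **(S4; Lemma F.2.)** For uniform data and $\lambda_2(0)\le\lambda\le n^{1-\epsilon}$,
$$\|u_\lambda\|_{L^\ell}\le C(n\lambda)^{-1/2},\qquad\|u'_\lambda\|_{L^\ell}\le C(n\lambda^3)^{-1/2},\qquad\mathbb E_{\mathrm U}[u_\lambda u_\lambda']\le-\frac c{n\lambda^2}.$$
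- **(S5; proof of Lemma F.4.)** For every context, $|u_\lambda'|\le C(\log n)^2/\lambda^2$.

For bounded $\lambda$, both $u_\lambda$ and $z$ are functions of finitely many sample averages, smooth near the means of those averages. The summands have all moments, so leaving a fixed neighborhood of the means is negligible. Since $\|z\|=1$ and $|u_\lambda|\le\max_i|\xi_i|$, Taylor expansion gives, uniformly for bounded $\lambda$,
$$\|\Delta\|_{L^\ell}=O(n^{-1/2}),\qquad\|\mathbb E_j\Delta\|=O(1/n),\qquad\Big\|u_\lambda-\frac1n\sum_i\psi_\lambda(\xi_i)\Big\|_{L^\ell}=O(1/n).\tag{3}$$

Write $w_k'=w_k(1-w_k)$. The logarithms of $\sigma$, $1-\sigma$ and $\sigma'$ are 1-Lipschitz, and $|\sigma''|,|\sigma'''|\le\sigma'$. Hence, wherever $\|\theta\|\|z-\bar z_j\|\le1$,
$$w_\circ+1-w_*\le Cq_j,\quad w_k'\le Cq_j,\quad\|\nabla_z^iw_k\|+\|\nabla_z^iw_k'\|\le Cq_j\|\theta\|^i\quad(i=1,2).\tag{4}$$
If $\|\theta\|\le n^{1/4}$, a fresh context of length $n'\ge n$ violates this condition only on a negligible event. By (3) and (4), such a context satisfies
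$$|\mathbb E_j[\nu]-\bar\nu_j|\le Cq_j(1+\|\theta\|)^2/n+O(n^{-2}).\tag{5}$$

### A.2 The training set

Let $W_\lambda$ be a fixed product of factors $\mu$, $\Delta$, $u_\lambda$ and $u_\lambda'$. Suppose $\|W_\lambda\|_{L^\ell}\le C_\ell B_\lambda$ under family $j$ for all $\ell$, where $B_\lambda\ge n^{-C}$. With probability tending to one,
$$\max_{b:\tau_b=j}\|W_{\lambda,b}\|=\widetilde O(B_\lambda),\qquad\hat{\mathbb E}_jW_\lambda=\tfrac12\mathbb E_jW_\lambda+\widetilde O(B_\lambda/\sqrt m),\tag{6}$$
uniformly over the ranges of $\lambda$ used below. On a grid of polynomial size, this follows from the Marcinkiewicz–Zygmund inequality, Markov's inequality and a union bound. It extends between grid points because $\partial_\lambda W_\lambda$ is bounded by a polynomial in $|\mu|+\max_i|\xi_i|$, which is $\widetilde O(1)$ on all tasks.

At $\lambda(0)$, put $v_j=\hat{\mathbb E}_j[\mu^2]$ and $\beta_{kj}=\hat{\mathbb E}_j[\mu u_k]$. Recall that $\mu$ is centered and independent of $\xi$. By (3), (6) and Chebyshev's inequality, the following event $\mathcal G$ has probability at least $1-\eta$:
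$$\mu_b=\widetilde O(1),\qquad u_{kb},\Delta_b=\widetilde O(n^{-1/2}),\qquad v_j=\tfrac12\sigma_\mu^2+o(1),\qquad n\hat{\mathbb E}_j[u_ku_l]=\tfrac12\Sigma^{(j)}_{kl}+o(1),$$
$$|\beta_{kj}|+\|\hat{\mathbb E}_j[\mu^2\Delta]\|\le C\rho,\qquad\hat{\mathbb E}_j[\mu u_k\Delta]=\widetilde O(\rho n^{-1/2}).$$
This is the event of Lemma 3.5.

Suppose $\|\nabla F(\bar z_j)\|\le F_1$, and $\|\nabla^2F\|\le F_2$ on the segments from $\bar z_j$ to the training features of family $j$. On $\mathcal G$, Taylor's theorem gives
$$\begin{aligned}\hat{\mathbb E}_j[\mu^2F(z)]&=v_jF(\bar z_j)+O(\rho F_1)+\widetilde O(F_2/n),\\ \hat{\mathbb E}_j[\mu u_kF(z)]&=\beta_{kj}F(\bar z_j)+\widetilde O(\rho n^{-1/2}F_1+n^{-3/2}F_2).\end{aligned}\tag{7}$$
Also on $\mathcal G$,
$$|\nu_j^\star|\le C\rho,\qquad\sum_k\bar w_{kj}\beta_{kj}=-v_j\nu_j^\star+O(q_j\rho).\tag{8}$$

## B Proofs of the main results

Given the labels and the noise, $\beta_{*j}$ is centered Gaussian with variance $\sigma_\mu^2\hat{\mathbb E}_j[u_*^2]/m$. Therefore
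$$\sigma_\mu\sqrt{mn}\;\nu_j^\star\Big/\sqrt{2\Sigma^{(j)}_{**}}\ \xrightarrow{d}\ \mathcal N(0,1).\tag{9}$$

### B.1 Theorem 3.1 and Corollary 3.3

Here $\rho\sim(mn)^{-1/2}$ and $\widetilde O(1/n)=o(\rho)$. Use Lemma 3.5 with $\eta/3$. By (9), we may also assume $|\nu_j^\star|\ge3c_1\rho$ for both families, at a cost of $\eta/3$ in probability.

Lemma 3.5 gives $C_0$ such that $|\bar\nu_j-\nu_j^\star|\le c_1\rho$ for $C_0n\le t\le T$. The loss is nonincreasing, so Lemma 3.6 gives the same bound at any later time with $\|\theta(t)\|\le m^{1/4}$. That lemma also applies to approximate minimizers over the ball, since $\theta(T)$ belongs to it.

In each case the right side of (5) is $o(\rho)$. Hence $|\mathbb E_j\nu|\ge c_1\rho$ at every length $n'\ge n$. By (1), for every $\lambda$,
$$R_{j,n'}\ge\sigma_\mu^2c_1^2\rho^2,\qquad\tfrac12\sum_\pm R_{j,n'}(\widehat\mu;\pm\mu)\ge\mu^2c_1^2\rho^2.$$
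This proves Corollary 3.3, and Theorem 3.1(a) for $t_\theta\ge C_0n$. For $t_\theta\le C_0n$, Lemma 3.5 bounds $\|\theta\|$ by a constant, and Lemma 3.8(a) applies.

For part (b), work on the event of Lemma 3.7. The preceding argument, applied to $j=\mathrm U$, covers $t_\theta\le T$. For $t_\theta\ge T$, (1) gives $R_{\mathrm U,n}\ge\sigma_\mu^2\rho^2$. ∎

### B.2 Theorem 3.2

Put $p=p(T)$. Since $p\rho\le1/n$, Lemma 3.5 gives $\bar\nu_j=\nu_j^\star+\widetilde O(1/n)$ and $\|\theta\|=O(\log n)$. By Lemma 3.8(b), training ends with $\lambda_1=o(1)$ and $\lambda_2=\Lambda$.

On a fresh context, (3), (4), (S4) and the bound $|u_2|\le\max_i|\xi_i|$ give
$$\|\nu-\bar\nu_j\|_{L^2}=\widetilde O(pn^{-1/2}),\qquad\|u-u_2\|_{L^2(\mathrm U)}=O(pn^{-1/2}),\qquad\|u-u_1\|_{L^2(\mathrm G)}=\widetilde O(p).$$
Substitute these into (1). Since $\Sigma^{(\mathrm G)}(0,0)=1$, we get $R_{\mathrm G,n}=(1+o(1))/n$. By (S4),
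$$R_{\mathrm U,n}=\sigma_\mu^2\big(\nu_{\mathrm U}^\star+\widetilde O(1/n)\big)^2+O\big(1/(n\Lambda)\big).$$
The upper bound follows from (8). If $m=o(n^{1-\epsilon})$, then $m=o(\Lambda)$, so $mnR_{\mathrm U,n}=mn\sigma_\mu^2(\nu_{\mathrm U}^\star)^2+o(1)$. As $\eta$ is arbitrary, (9) gives the limit law. ∎

### B.3 Corollary 3.4

Reflection preserves every empirical average that is even in $\mu$ and cancels every odd one. So $\mathcal G$ still holds, now with $\nu_j^\star=0$, and Appendix C applies unchanged.

For softmax, $\nu\equiv0$ and $w_2=\sigma(\langle\vartheta,z\rangle)$ with $\vartheta=\theta_2-\theta_1$. The flow is $\dot\vartheta=-2\hat{\mathbb E}[u(u_2-u_1)w_2'z]$. Up to a factor of four, this is the main term in Step 3 of Appendix C. Steps 3 and 4 therefore give $q_j\asymp p$ and $\|\theta\|=O(\log n)$.

In both cases, the term $\bar\nu_{\mathrm U}\hat{\mathbb E}_{\mathrm U}[\mu u_2']$ in Appendix F vanishes. It is the only term that requires $\lambda_2\le m^{3/2}$. Appendix B.2 now applies with $\Lambda=n^{1-\epsilon}$ and $\bar\nu_j=\widetilde O(1/n)$. ∎

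## C Gating-layer dynamics

We prove Lemma 3.5 on $\mathcal G$. Define
$$s=\theta_1+\theta_2,\qquad\vartheta=\tfrac12(\theta_2-\theta_1),\qquad\gamma_{\mathrm G}=-\langle\vartheta,\bar z_{\mathrm G}\rangle,\qquad\gamma_{\mathrm A}=\langle\vartheta,\bar z_{\mathrm A}\rangle.$$
Put $y_j=\bar\nu_j-\nu_j^\star$, $V^2=\sum_jv_jy_j^2$ and $s_0=\|s(0)\|+2$. We follow the flow until time $T$ or until one of the conditions
$$\|s\|<s_0,\qquad\|\vartheta\|<(\log n)^2,\qquad|\gamma_j+\log p|<C_1\tag{10}$$
fails. The constant $C_1$ will be chosen last.

Under (10), $q_j\asymp\bar w'_{kj}\asymp p$. On every training task of family $j$,
$$|\nu-\nu_j^\star|\le CV+\widetilde O(pn^{-1/2}),\qquad r=\widetilde O(V+n^{-1/2}).\tag{11}$$
We will use the exact identity
$$w_2'-w_1'=-(w_2-w_1)\nu.\tag{12}$$

**Step 1: the normalization error tracks $\nu^\star$.** The flow is $\dot\theta_k=-\hat{\mathbb E}[rg_kw_k'z]$, where $rg_k=\mu^2\nu+\mu u+ru_k$. We expand the three terms in each family.

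Since $\nabla_z\nu=\frac12(w_1'+w_2')s+(w_2'-w_1')\vartheta$, identity (12) gives $\|\nabla_z\nu(\bar z_j)\|\le Cp+\widetilde O(V+\rho)$. Apply (7) to $\nu w_k'z$, with $F_1=O(p^2)+\widetilde O(p(V+\rho))$ and $F_2=\widetilde O(p)$. Apply it also to $w_lw_k'z$, with $F_1,F_2=\widetilde O(p)$. Bound the third term by (11). Together with (8), this gives
$$\dot\theta_k=-J_k+p\big[O(p\rho)+\widetilde O(Vn^{-1/2}+1/n)\big],\qquad J_k=\sum_jv_jy_j\bar w'_{kj}\bar z_j.$$
By (S1), $\|J_k\|\asymp pV$. Since $V\dot V=\sum_k\langle J_k,\dot\theta_k\rangle$, there is $L=n^{o(1)}\ge1$ such that, when $V>0$,
$$\dot V\le p^2(-cV+Cp\rho+L/n).$$
Because $\dot p=-p^2/n$, the function $V(0)\exp(-c\int_0^tp^2)+\frac2c(Cp\rho+L/n)$ is a supersolution. Also $\int_0^tp^2\ge\min\{t,n\}/2$. Hence
$$V\le Ce^{-c\min\{t,n\}}+Cp\rho+\widetilde O(1/n).\tag{13}$$

Below, $\mathcal E$ denotes any term of size $\widetilde O(V^2n^{-1/2}+\rho V+\rho/n+p\rho n^{-1/2})$. By (13) and $\int_0^Tp=\widetilde O(n)$,
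$$\int\|\mathcal E\|\,dt=\widetilde O\big(n^{-1/2}+T\rho/n+\rho\sqrt n\big)=o(1).\tag{14}$$

**Step 2: an energy bound.** Let $\Psi(z)$ be bounded, with first two derivatives $\widetilde O(1)$. We claim that
$$\hat{\mathbb E}_j[r\mu\nu\Psi]=\hat{\mathbb E}_j[\mu^2(\nu-\nu_j^\star)^2\Psi]+\mathcal E.\tag{15}$$
The difference between the two averages is
$$\nu_j^\star\hat{\mathbb E}_j[\mu^2(\nu-\nu_j^\star)\Psi]+\nu_j^\star\hat{\mathbb E}_j[\mu^2\nu\Psi]+\hat{\mathbb E}_j[\mu u\nu\Psi].$$
The first term is $\mathcal E$ by (11). By (7) with $F_1,F_2=\widetilde O(p)$, the other two sum to $\bar\nu_j\Psi(\bar z_j)\big(v_j\nu_j^\star+\sum_k\bar w_{kj}\beta_{kj}\big)+\mathcal E$. This is $\mathcal E$ by (8), which proves (15).

Write $a=\langle\vartheta,z\rangle$ and $l=\langle s,z\rangle$, so that $\nu=\sigma(a+l/2)-\sigma(a-l/2)$. Then $(w_1'+w_2')l=\nu\Psi_0$, where
$$\Psi_0=\frac{\sigma'(a+l/2)+\sigma'(a-l/2)}{\int_{-1/2}^{1/2}\sigma'(a+xl)\,dx}\in[2e^{-s_0},2e^{s_0}].$$
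The function $\Psi_0$ has bounded first and second derivatives in $(a,l)$. Now
$$\frac d{dt}\frac{\|s\|^2}2=-\hat{\mathbb E}[r\mu\nu\Psi_0]-\hat{\mathbb E}\big[r(u_1w_1'+u_2w_2')l\big].$$
The last term is $\mathcal E$, because $|w_k'l|\le C|\nu|$ and (11) gives $\hat{\mathbb E}|ru_k\nu|=\mathcal E$. Put $Q=\sum_j\hat{\mathbb E}_j[\mu^2(\nu-\nu_j^\star)^2]$. By (14) and (15),
$$\|s(t)\|^2+4e^{-s_0}\int_0^tQ\le\|s(0)\|^2+1.\tag{16}$$

**Step 3: the selection equation.** By (12),
$$2\dot\vartheta=-\hat{\mathbb E}\big[(u+\mu\nu)(u_2-u_1)w_2'z\big]+\hat{\mathbb E}\big[r(\mu+u_1)\nu(w_2-w_1)z\big].$$
By Step 2, the second average has norm at most $Q+\mathcal E$. By (7), the part of the first average containing $\mu\nu$ is $\mathcal E$. In the remaining part, replacing $z$ by $\bar z_j$ costs $\widetilde O(pn^{-3/2})$. Moreover,
$$2n\,\hat{\mathbb E}_j\big[(\bar w_{1j}u_1+\bar w_{2j}u_2)(u_2-u_1)\big]=\bar w_{1j}\big(\Sigma^{(j)}_{12}-\Sigma^{(j)}_{11}\big)+\bar w_{2j}\big(\Sigma^{(j)}_{22}-\Sigma^{(j)}_{12}\big)+o(1).$$
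Since $\bar w_{1j}+\bar w_{2j}\ge\sigma(-s_0/2)$, (S2) shows that this is at least $c$ for $\mathrm G$ and at most $-c$ for $\mathrm A$. Consequently,
$$\dot\vartheta=\frac{f_{\mathrm A}\bar z_{\mathrm A}-f_{\mathrm G}\bar z_{\mathrm G}}n+H(t),\qquad f_j\asymp e^{-|\gamma_j|},\qquad\int\|H\|\,dt\le C.\tag{17}$$
For large $n$, the constants in (17) do not depend on $C_1$.

**Step 4: global convergence.** Let $\tilde\vartheta=\vartheta-\vartheta(0)-\int_0^tH$, and define $\tilde\gamma_j$ from $\tilde\vartheta$ as before. Then $|\tilde\gamma_j-\gamma_j|\le C$, so $f_j\asymp e^{-|\tilde\gamma_j|}$. The quantities $S=\tilde\gamma_{\mathrm G}+\tilde\gamma_{\mathrm A}$ and $D=\tilde\gamma_{\mathrm G}-\tilde\gamma_{\mathrm A}$ start at zero and satisfy
$$n\dot S=(1-Z)(f_{\mathrm G}+f_{\mathrm A}),\qquad n\dot D=(1+Z)(f_{\mathrm G}-f_{\mathrm A}).$$
In particular, $S\ge(1-Z)|D|/2$.

We have $|\tilde\gamma_{\mathrm G}|-|\tilde\gamma_{\mathrm A}|=\operatorname{sgn}(D)\min\{S,|D|\}$. So whenever $|D|$ exceeds a large constant, $f_{\mathrm G}-f_{\mathrm A}$ has the opposite sign to $D$. Hence $|D|\le C$ throughout.

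It follows that $f_j\asymp e^{-S/2}$ and $\frac d{dt}e^{S/2}\asymp1/n$, so $e^{S/2}\asymp1/p$. Therefore
$$|\gamma_j+\log p|\le C,\qquad\|\vartheta\|\le C+\frac S{1-Z}\le C\big(1+\log(1/p)\big),$$
with $C$ independent of $C_1$. Choose $C_1>C$. Together with (16), these bounds show that no condition in (10) fails by time $T$. The last claim of the lemma is (13). ∎

## D The loss barrier

We prove Lemma 3.6. Let $\hat{\mathcal L}^\star=\frac12\sum_j\big(\hat{\mathbb E}_j[u_*^2]-v_j(\nu_j^\star)^2\big)$.

**The loss at time $T$.** On a task of family $j$,
$$r=(u_*+\mu\nu_j^\star)+\mu y_j+\widetilde O(pn^{-1/2}).$$
The first term is $\widetilde O(n^{-1/2})$ and is orthogonal to $\mu$ under $\hat{\mathbb E}_j$. Also $y_j=\widetilde O(1/n)$. Since $n\rho\ge n^{\delta/2}$,
$$\hat{\mathcal L}(\theta(T))\le\hat{\mathcal L}^\star+\widetilde O\big(p(T)/n\big)=\hat{\mathcal L}^\star+o(\rho^2).\tag{18}$$

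**The loss on the ball.** Let $\|\theta\|\le m^{1/4}$, and drop the index $j$. By (4), the functions $\nu$ and $\nu w_k$ have $F_1\le Cqm^{1/4}$ and $F_2\le Cqm^{1/2}$. Use (7), (8) and $\nu^2\ge2\bar\nu\nu-\bar\nu^2$ to obtain
$$\hat{\mathbb E}_j[\mu^2\nu^2]\ge v\bar\nu^2-o(q|\bar\nu|n^{-1/2}),\qquad\hat{\mathbb E}_j[\mu\nu u]=-v\bar\nu\nu^\star+O(q\rho|\bar\nu|)+o(q/n).$$
Since $u=u_*+w_\circ(u_\circ-u_*)+\nu u_*$,
$$u^2\ge u_*^2+2w_\circ u_*(u_\circ-u_*)+2\nu u_*^2.\tag{19}$$
Replacing the gates in (19) by their values at $\bar z_j$ costs $o(q/n)$. By (S2) and $2\bar w_\circ=q+\bar\nu$,
$$\hat{\mathbb E}_j[u^2]\ge\hat{\mathbb E}_j[u_*^2]+(cq-C|\bar\nu|)/n.$$
Combine the three estimates using $r^2=\mu^2\nu^2+2\mu\nu u+u^2$, the bound $|\bar\nu|\le|y|+C\rho$ and Young's inequality. This gives
$$\hat{\mathcal L}(\theta)\ge\hat{\mathcal L}^\star+c\sum_j\big(y_j^2+q_j/n\big)-C\rho/n.$$
Comparison with (18) yields $y_j=o(\rho)$ and $q_j=o(n\rho^2)=o(1/m)$. ∎

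## E Confinement for all time

We prove Lemma 3.7. Gates of norm comparable to $\sqrt n$ respond to the sampling fluctuations of $z$, so Appendix D does not apply to them. We describe the loss at this scale, and then find an event on which it has a barrier. Components of $\theta_k$ along $\mathbf 1$ are constant and have no effect, so assume they vanish.

**Step 1: feature fluctuations.** Fix $j$, and let $\mathcal T_j=\{\mathbf 1,\bar z_j\}^\perp$. Write
$$z=(1-\|\Delta\|^2/2)\bar z_j+\zeta/\sqrt n,\qquad\zeta\in\mathcal T_j.$$
The influence functions $\phi_a$ for distinct $a$ are linearly independent on every interval. The derivative of the centering and normalizing map is onto $\mathcal T_j$. By the delta method, $(\zeta,\sqrt n\,u_*)$ therefore has a nondegenerate centered Gaussian limit on $\mathcal T_j\times\mathbb R$. Write $\mathbb E_\infty$ for expectation under this limit, $\|F\|^2=\mathbb E_\infty[F^2]$ for functions, and $\Gamma$ for the limiting covariance of $\zeta$.

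Put $x_n=(\log n)^{3/4}$. Truncating the $\xi_i$ at $x_n$ bounds the summands defining $z$ by $n^{o(1)}$. Bernstein's inequality then gives $\mathbb P(\sqrt n\|\Delta\|>x)\le Ce^{-cx^2}$ for $x\le x_n$. Set $\zeta=0$ on the negligible event $\sqrt n\|\Delta\|>x_n$, which we may assume occurs on no training task. Then $\zeta$ has bounded exponential moments of every order, and $e^{\|\zeta\|}=\widetilde O(1)$.

**Step 2: the gates.** For a small constant $r_0\le1$, let
$$\mathcal R=\big\{\theta:\ \max_k\|\theta_k\|\le r_0\sqrt n,\ \ \max_jq_j\le m^{-1/2}\big\}.$$
Its interior contains $\theta(T)$. For $\theta\in\mathcal R$, put $a=\langle\theta_\circ,\bar z_j\rangle$ and $a'=-\langle\theta_*,\bar z_j\rangle$. Let $\alpha$ and $\alpha'$ be the projections of $\theta_\circ/\sqrt n$ and $-\theta_*/\sqrt n$ onto $\mathcal T_j$. Define
$$F(\zeta)=e^{a+\langle\alpha,\zeta\rangle}-e^{a'+\langle\alpha',\zeta\rangle}=\langle\kappa,\Phi(\zeta)\rangle,$$
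where
$$\kappa=\big(e^a-e^{a'},\ e^{a'}(\alpha-\alpha')\big),\qquad\Phi(\zeta)=\Big(e^{\langle\alpha,\zeta\rangle},\ \zeta\int_0^1e^{\langle x\alpha+(1-x)\alpha',\zeta\rangle}dx\Big).$$
The coordinates of $\Phi$ are linearly independent, as one sees by first evaluating at $\zeta=0$. By compactness in $(\alpha,\alpha')$, $\|\kappa\|\asymp\|F\|$. In particular, $|F|=\widetilde O(\|F\|)$ on every task.

Write $q=q_j$. We have $e^a\le2q$, $|a|\|\Delta\|^2=\widetilde O(n^{-1/2})$ and $|a|e^a\le C(q\log n+1/n)$, and the same holds for $a'$. The identity $\sigma(x)-\sigma(x')=(e^x-e^{x'})/((1+e^x)(1+e^{x'}))$ now gives
$$\nu=F+\widetilde O\big(q\|F\|+q/n+n^{-2}\big).\tag{20}$$
Likewise, $w_\circ=e^{a+\langle\alpha,\zeta\rangle}\big(1+\widetilde O(q+n^{-1/2})\big)$ and $u=u_*+\widetilde O(qn^{-1/2})$.

**Step 3: the loss.** The statistics below are Lipschitz in $(\alpha,\alpha')$, with envelopes and Lipschitz constants that have bounded moments. A uniform law of large numbers therefore gives, with probability tending to one,
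$$\hat{\mathbb E}_j[\mu^2\Phi\Phi^\top]=\tfrac12\sigma_\mu^2\,\mathbb E_\infty[\Phi\Phi^\top]+o(1),\qquad n\,\hat{\mathbb E}_j\big[e^{\langle\alpha,\zeta\rangle}u_*(u_\circ-u_*)\big]\ge c.$$
The inequality holds at $\alpha=0$ by (S2). We fix $r_0$ small enough that it holds for $\|\alpha\|\le r_0$.

Combine these facts with (19), (20) and $q\le2e^a+C\|F\|$. Since $q\le m^{-1/2}$ and $\widetilde O(1/n)=o(\rho)$, Young's inequality absorbs the remainders. Uniformly on $\mathcal R$,
$$\hat{\mathbb E}_j[r^2-u_*^2]\ge\tfrac12\sigma_\mu^2\|F\|^2+2\hat{\mathbb E}_j[\mu u_*F]+cq/n-o\big(\|F\|^2+\rho^2\big).\tag{21}$$

Expanding the exponentials bounds $\sup_{\alpha,\alpha'}\|\hat{\mathbb E}_j[\mu u_*\Phi]\|$ by
$$\sum_{i\ge0}\frac{1+i}{i!}\,\big\|\hat{\mathbb E}_j[\mu u_*\zeta^{\otimes i}]\big\|.$$
Each average is centered, and $\|\zeta\|^i\le i!\,2^{-i}e^{2\|\zeta\|}$. The sum thus has expectation $O(\rho)$. With probability at least $3/4$, it is at most $C_2\rho$ for both families.

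**Step 4: a change of measure.** For each family, choose a linear function $Y$ of $(\zeta,\sqrt n\,u_*)$ that, in the Gaussian limit, is independent of $\zeta$ and has covariance one with $\sqrt n\,u_*$. Nondegeneracy makes this possible. Then $\mathbb E_\infty[Y\sqrt n\,u_*\mid\zeta]=1$.

Fix a large constant $N$. Let $\mathbb P'$ be the law of the training set when each $\mu_b$ is increased by $N\sigma_\mu^2Y_b/\sqrt m$ and the noise is unchanged. Given the labels and the noise, this is a Gaussian shift of squared standardized length $N^2\sigma_\mu^2\hat{\mathbb E}[Y^2]$, which is bounded in probability. The log-likelihood ratio is therefore tight under both laws, so $\mathbb P$ and $\mathbb P'$ are mutually contiguous (van der Vaart, 1998, Chapter 6).

It now suffices to prove the lemma with $\mathbb P'$-probability at least $1/2$. By contiguity, (21) and $\mathcal G$ hold with $\mathbb P'$-probability at least $0.9$, after enlarging the constant in $\mathcal G$. Step 3 for the unshifted locations, and the uniform law of large numbers for the shift, give
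$$\sup_{\alpha,\alpha'}\big\|\hat{\mathbb E}_j[\mu u_*\Phi]-\tfrac12\sigma_\mu^2N\rho\,\mathbb E_\infty\Phi\big\|\le(C_2+1)\rho\tag{22}$$
for both families, with $\mathbb P'$-probability at least $3/4-o(1)$. Assume all these events. From here on, $c$ and $C$ do not depend on $N$.

**Step 5: the barrier.** Write $F_j$ for the function $F$ of family $j$. By (21) and (22), on $\mathcal R$,
$$\hat{\mathbb E}_j[r^2-u_*^2]\ge\tfrac12\sigma_\mu^2\big(\|F_j+N\rho\|^2-N^2\rho^2\big)-C\rho\|F_j\|+cq_j/n-o\big(\|F_j\|^2+\rho^2\big).$$
The first coordinate of (22) at $\alpha=0$ gives $|\nu_j^\star+N\rho|\le C\rho$. So (18) bounds the sum over $j$ of the left sides at time $T$ by $-\sigma_\mu^2N^2\rho^2+CN\rho^2$. Hence every $\theta\in\mathcal R$ with $\hat{\mathcal L}(\theta)\le\hat{\mathcal L}(\theta(T))$ satisfies
$$\|F_j+N\rho\|^2+q_j/n\le CN\rho^2\qquad(j=\mathrm G,\mathrm U).\tag{23}$$

We show that such a point is interior to $\mathcal R$. First, (23) gives $q_j\le CN/m<m^{-1/2}$.

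Next, let $P(\zeta)=\|\Gamma^{-1}\zeta-\alpha'\|^2-\operatorname{tr}\Gamma^{-1}$. Gaussian tilting gives, for every $x\in\mathcal T_j$,
$$\mathbb E_\infty\big[Pe^{\langle x,\zeta\rangle}\big]=\|x-\alpha'\|^2\,\mathbb E_\infty\big[e^{\langle x,\zeta\rangle}\big].$$
Thus $\mathbb E_\infty[PF_j]\ge0$ and $\mathbb E_\infty P=\|\alpha'\|^2$. By Cauchy–Schwarz and (23),
$$N\rho\|\alpha'\|^2\le\mathbb E_\infty\big[P\,(F_j+N\rho)\big]\le C\sqrt N\rho.$$
For large $N$, this gives $\|\alpha'\|\le r_0/2$. It controls the component of $\theta_*$ in $\mathcal T_j$.

For large $N$, (23) also gives $\mathbb E_\infty F_j\le-N\rho/2$. This forces $e^{a'}\ge c\rho$, so $|\langle\theta_*,\bar z_j\rangle|=O(\log n)$. Hence $\|\theta_*\|<r_0\sqrt n$. Each expert is the better one for one family, so both parameter vectors satisfy this bound.

Since the loss is nonincreasing, the flow never reaches the boundary of $\mathcal R$ after time $T$. Finally, (20) holds on a fresh task outside a negligible event. So, for large $N$, $\mathbb E_{\mathrm U}[\nu]=\mathbb E_\infty F_{\mathrm U}+o(\rho)\le-\rho$ for all $t\ge T$, and $\nu_{\mathrm U}^\star\le-\rho$. ∎

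## F Attention-expert dynamics

**Proof of Lemma 3.8(a).** All gates lie in $[\sigma(-B),\sigma(B)]$. Suppose $R_{\mathrm G,n}\le2/n$. We may also assume $R_{\mathrm A,n}\le1/n$, since otherwise there is nothing to prove. Then (1) and (5) give $\bar\nu_j=O(n^{-1/2})$ for both families.

Fix a constant $\Lambda_0$. By (6), the second expansion in (7) holds uniformly for $\max_k|\lambda_k|\le\Lambda_0$, with $\beta_{kj}=\widetilde O(\rho)$. It gives $\hat{\mathbb E}[\mu\nu u]=o(1/n)$. On this square, therefore,
$$\hat{\mathcal L}=\tfrac12\hat{\mathbb E}[\mu^2\nu^2]+\frac1{4n}\sum_{j,k,l}\bar w_{kj}\bar w_{lj}\Sigma^{(j)}(\lambda_k,\lambda_l)+o(1/n).$$
The first term does not depend on $\lambda$, and family $\mathrm A$ contributes a nonnegative amount to the sum. By (S2), $\Sigma^{(\mathrm G)}$ is positive and diverges along the diagonal. So for large $\Lambda_0$, the loss on the boundary of the square exceeds its initial value, and the flow stays inside.

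Since $\mathbb E_{\mathrm A}[\xi\psi_\lambda(\xi)]=K_{\mathrm A}''(\lambda)$ and $\mathbb E_{\mathrm A}[\xi^2]=1$, (3) and Cauchy–Schwarz give
$$nR_{\mathrm A,n}\ge n\,\mathbb E_{\mathrm A}[u^2]\ge\Big(\sum_k\bar w_{k\mathrm A}K''_{\mathrm A}(\lambda_k)\Big)^2-o(1)\ge c.$$
The last step holds because the tilted variance $K''_{\mathrm A}$ is bounded below on $[-\Lambda_0,\Lambda_0]$, uniformly in $n$. ∎

**Proof of Lemma 3.8(b).** Put $p=p(T)$. Then $q_j\asymp p$, $\bar\nu_j=\widetilde O(\rho)$ and $\|\theta\|=O(\log n)$. The flow is $\dot\lambda_k=-\hat{\mathbb E}[rw_ku_k']$. We work on the region $|\lambda_1|\le2$, $\lambda_2(0)\le\lambda_2\le\Lambda$, and use (4), (6) and (S3)–(S5).

On uniform tasks, $rw_2=u_2+\mu\bar\nu_{\mathrm U}+\widetilde O(pn^{-1/2})$ and $u_2'=\widetilde O((n\lambda_2^3)^{-1/2})$. Hence
$$n\lambda_2^2\,\hat{\mathbb E}_{\mathrm U}[rw_2u_2']=\tfrac12n\lambda_2^2\,\mathbb E_{\mathrm U}[u_2u_2']+\widetilde O\Big(m^{-1/2}+\rho\sqrt{n\lambda_2/m}+p\sqrt{\lambda_2}\Big).$$
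The middle error comes from $\bar\nu_{\mathrm U}\hat{\mathbb E}_{\mathrm U}[\mu u_2']$, and it is $O(m^{-1/4})$ because $\lambda_2\le\min\{n,m^{3/2}\}$. The whole remainder is therefore $o(1)$.

On Gaussian tasks, $r=u_1+\widetilde O(p)=\widetilde O(n^{-1/2})$ and $w_2=O(p)$. By (S5),
$$n\lambda_2^2\,\hat{\mathbb E}_{\mathrm G}[rw_2u_2']=\widetilde O(p\sqrt n)=o(1).$$
With (S4), we conclude that $\dot\lambda_2\asymp1/(n\lambda_2^2)$.

For $\lambda_1$, we have $u_1'=\widetilde O(n^{-1/2})$ on all tasks. Uniform tasks contribute $\widetilde O(p/n)$ to the gradient, and on Gaussian tasks $rw_1=u_1+\widetilde O(p)$. So (S2) and (S3) give, uniformly on the region,
$$n\dot\lambda_1=-\tfrac12\lambda_1\big(2\sinh\lambda_1^2+\lambda_1^2\cosh\lambda_1^2\big)+o(1).$$

The flow thus stays in the region until $\lambda_2=\Lambda$, which takes time of order $n\Lambda^3\gg n$. For every fixed $x\in(0,1)$, $|\lambda_1|$ enters $[0,x]$ within time $O(n)$ and remains there. Hence $\lambda_1=o(1)$ when $\lambda_2=\Lambda$. ∎
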